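# THE BANG-BANG PRINCIPLE FOR PARABOLIC CONTROL THROUGH A NONLINEAR BOUNDARY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parabolic equation with time independent coefficients and $C^1$ principal part, in a bounded connected $C^2$ domain of $R^n$, $n\ge2$, is controlled through the condition $\partial y/\partial\nu+\beta(y)\ni u+f$, where $\beta$ is any maximal monotone graph. If $f$ and the control bounds are bounded and independent of time, every time optimal control takes an extreme value at almost every boundary point $(x,t)$ such that $\beta$ is Lipschitzian near $y(x,t)$. The proof rests on an observability inequality from boundary sets of positive measure, for Robin coefficients which are merely bounded and measurable in space and time.

## 1. INTRODUCTION

The subject of this paper is the control system

$$
(1.1)\qquad
\begin{aligned}
&y_t+Ay=0 &&\text{in } Q=\Omega\times(0,T),\\
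&\partial_\nu y+\beta(y)\ni u+f &&\text{on }\Sigma=\Gamma\times(0,T),\\
&y(0)=y_0 &&\text{in }\Omega ,
\end{aligned}
$$

where $A$ is a symmetric elliptic operator and $\beta$ is a maximal monotone graph in $R\times R$. It includes Stefan–Boltzmann radiation, thermostat laws and the Signorini problem.

Barbu [2] derived optimality systems for (1.1) when $\beta$ is locally Lipschitzian with a growth condition, and when $\beta$ is the Signorini graph. For radiation see also Sachs [17]. Under pointwise control bounds, and with no other control cost, such a system determines the control only where the adjoint state does not vanish on $\Sigma$. We prove that optimal controls are bang-bang in two cases:

- the time optimal problem, for any target and any graph, wherever $\beta$ is Lipschitzian near the optimal state (Theorem 1);
- convex terminal costs, when $\beta\in C^2$ and the optimal final state is not an unconstrained minimizer of the cost (Theorem 2).

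For linear equations, Mizel and Seidman [14] reduced the bang-bang principle to controllability from measurable sets. Observability from measurable subsets of $\Sigma$ was proved under analyticity assumptions in [1], [6]. Chen, Liu and Liu [4] recently obtained it without analyticity, by a spectral method for the autonomous Dirichlet problem. These methods do not cover (1.1), whose linearization has a rough, time dependent Robin coefficient on the observation set itself. Such coefficients are treated in [7] for controls in an open subset of $\Omega$. Wang and Zhang [19] treat bounded space-time potentials and measurable subsets of $Q$. Theorem 4 below supplies the boundary inequality.

We use a frequency function of Poon's type [16] (see also [5]), a parabolic version of Logunov's hyperplane lemma [11], an iteration inspired by Logunov and Malinnikova [12] and Tolsa [18], and the telescoping series of Miller [13] and Phung and Wang [15].

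The $L^2$ norm and inner product are written $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\cdot\|_G$ is the norm of $L^2(G)$. We put $B_r^+=B_r\cap\{x_n>0\}$ and $B_r'=B_r\cap\{x_n=0\}$. The letters $C,c$ denote positive constants which may change from line to line.

## 2. THE CONTROL SYSTEM

Throughout, $\Omega\subset R^n$, $n\ge2$, is bounded, open and connected, with $C^2$ boundary $\Gamma$, and

$$Ay=A_0y+ay,\qquad A_0y=-\sum_{i,j}(a_{ij}y_{x_i})_{x_j}.$$

The matrix $(a_{ij})\in C^1(\bar\Omega)$ is symmetric and uniformly positive, $a\in L^\infty(\Omega)$, and $\partial_\nu$ is the conormal derivative.

We need two facts about the linear problem

$$(2.1)\qquad z_t+Az=F,\qquad \partial_\nu z+qz=b,\qquad z(0)=z_0,\qquad q\in L^\infty(\Sigma).$$

First, if $q\ge0$, then by comparison $|z|$ is at most the solution with $q=0$ and data $|F|,|b|,|z_0|$. Second, if $q=0$ and $0<t_1\le t\le T$, then

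$$(2.2)\qquad \|z(t)\|_{W^{1,4n}(\Omega)}\le C(t_1)\|z_0\|+C(\|F\|_\infty+\|b\|_\infty).$$

Indeed, the Neumann semigroup maps $L^r$ into $W^{1,r}$ with norm $O(t^{-1/2})$ for $1<r<\infty$. By the trace inequality it maps $L^{r'}(\Omega)$ into $L^{r'}(\Gamma)$ with norm $O(t^{-1/(2r')})$. By duality and the semigroup property, the kernel acting on $b$ in Duhamel's formula has norm $O(t^{-1+1/(2r)})$ from $L^r(\Gamma)$ to $W^{1,r}(\Omega)$. This bound is integrable.

As in [2], let $\beta^\varepsilon$ be the convolution of the Yosida approximation $\varepsilon^{-1}(1-(1+\varepsilon\beta)^{-1})$ with a mollifier supported in $(-\varepsilon,\varepsilon)$. Let $R_\beta$ be the open set of real numbers near which $\beta$ is a single valued Lipschitzian function. The usual properties of the resolvent give:

(a) $0\le(\beta^\varepsilon)'\le1/\varepsilon$, and $\beta^\varepsilon(r_0)$ is bounded in $\varepsilon$ for each $r_0\in D(\beta)$;

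(b) $\beta^\varepsilon(r)\in\beta(r')$ for some $r'$ with $|r-r'|\le\varepsilon(1+|\beta^\varepsilon(r)|)$;

(c) $(\beta^\varepsilon)'$ is bounded on each compact subset of $R_\beta$, uniformly for small $\varepsilon$.

Let $y_\varepsilon$ solve (1.1) with $\beta^\varepsilon$ in place of $\beta$.

**PROPOSITION 1.** *Let $y_0\in L^2(\Omega)$ and $u,f\in L^\infty(\Sigma)$. As $\varepsilon\to0$, $y_\varepsilon$ converges in $C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$, and uniformly on $\bar\Omega\times[t_1,T]$ for each $t_1>0$. Its limit $y$ is continuous on $\bar\Omega\times(0,T]$. If $u_\varepsilon\to u$ weak-star in $L^\infty(\Sigma)$ along a sequence, the approximate states with controls $u_\varepsilon$ converge at time $T$ to $y(T)$ in $L^2(\Omega)$.*

*Proof.* Fix $r_0\in D(\beta)$ and assume first that $y_0-r_0\in C_c^\infty(\Omega)$. The function $y_\varepsilon-r_0$ solves (2.1) with $q\ge0$ and uniformly bounded data, so it is uniformly bounded. Let

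$$\zeta_t+A_0\zeta=-ay_\varepsilon,\qquad \zeta|_\Sigma=0,\qquad \zeta(0)=y_0-r_0 .$$

By the $W^{2,1}_{4n}$ estimates, $\partial_\nu\zeta$ is uniformly bounded. The function $w=y_\varepsilon-\zeta$ satisfies

$$w_t+A_0w=0,\qquad \partial_\nu w+\beta^\varepsilon(w)=u+f-\partial_\nu\zeta,\qquad w(0)=r_0.$$

Let $C_0$ bound $|u+f-\partial_\nu\zeta|$ and $|\beta^\varepsilon(r_0)|$. If $k=\sup\{r:\beta^\varepsilon(r)\le C_0\}$ is finite, testing with $(w-k)^+$ gives $w\le k$. The same argument applies from below. Hence $|\beta^\varepsilon(y_\varepsilon)|\le C_0$ on $\Sigma$.

By (b), $(\beta^\varepsilon(y_\varepsilon)-\beta^\lambda(y_\lambda))(y_\varepsilon-y_\lambda)\ge-C(\varepsilon+\lambda)$ on $\Sigma$. The energy estimate now gives the first convergence. Interpolation with (2.2) gives continuity and uniform convergence.

The difference of two approximate states solves (2.1) with $q\ge0$. Thus $y_\varepsilon$ is a Lipschitzian function of $y_0\in L^2(\Omega)$ in all the stated norms, uniformly in $\varepsilon$. General initial data follow by density.

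Finally, let $d_\varepsilon$ be the difference of the approximate states with controls $u_\varepsilon$ and $u$. It is bounded in $L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$. So it is precompact in $L^2(Q)$, and its trace is precompact in $L^2(\Sigma)$. With $k=\|a\|_\infty$,

$$e^{-2kT}\|d_\varepsilon(T)\|^2\le2\int_\Sigma e^{-2kt}(u_\varepsilon-u)d_\varepsilon\to0.\qquad\square$$

We call $y$ the *state*. It is the usual weak solution of (1.1) when $\beta=\partial j$ and $j(y_0)\in L^1(\Omega)$ [2, Proposition 1]. By the uniform dependence on $y_0$, a state may be restarted at any time.

## 3. THE MAIN RESULTS

Let $u_a\le u_b$ belong to $L^\infty(\Gamma)$. A measurable control is *admissible* if $u_a(x)\le u(x,t)\le u_b(x)$ a.e. Let $\mathcal K$ be any subset of $L^2(\Omega)$. An admissible control is *time optimal* if its state belongs to $\mathcal K$ at a time $T>0$ and no admissible control reaches $\mathcal K$ at an earlier positive time.

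**THEOREM 1.** *Let $\beta$ be any maximal monotone graph, let $y_0\in L^2(\Omega)$, and let $f\in L^\infty(\Gamma)$ be independent of time. If $u^*$ is time optimal with state $y^*$, then*

$$u^*(x,t)\in\{u_a(x),u_b(x)\}\quad\text{a.e. on }\{(x,t)\in\Sigma:\ y^*(x,t)\in R_\beta\}.$$

If $\beta$ is locally Lipschitzian on $R$, the conclusion holds a.e. on $\Sigma$, with no growth condition. For the Signorini graph it holds a.e. on $\{y^*>0\}$.

*Remark.* The restriction $y^*\in R_\beta$ cannot be omitted. Take $A=-\Delta$, $\beta=\operatorname{sign}$, $f=0$ and $|u|\le1/2$. Let $y_0$ be a first Dirichlet eigenfunction with $|\partial_\nu y_0|\le1/2$. Every admissible control gives the state $e^{-\lambda_1t}y_0$, so every admissible control is optimal for $\mathcal K=\{e^{-\lambda_1}y_0\}$.

**THEOREM 2.** *Let $\beta\in C^2(R)$ be nondecreasing, $y_0\in L^\infty(\Omega)$ and $f\in L^\infty(\Sigma)$. Let $\varphi:L^2(\Omega)\to R$ be continuous and convex, and let $u^*$ minimize $\varphi(y(T))$ over the admissible controls. Then either $y^*(T)$ minimizes $\varphi$ on $L^2(\Omega)$, or $u^*\in\{u_a,u_b\}$ a.e. on $\Sigma$.*

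Theorem 1 follows from a controllability result.

**THEOREM 3.** *Let $\beta$ be any maximal monotone graph. Let $\hat y$ be the state with data $\hat y_0\in L^2(\Omega)$ and $\hat u,f\in L^\infty(\Sigma)$. Let $D\subset\{(x,t)\in\Sigma:\hat y(x,t)\in R_\beta\}$ be measurable, of positive measure. There are $C,r>0$ such that, whenever $\|y_0-\hat y_0\|\le r$, some $v$ vanishing outside $D$ satisfies $\|v\|_\infty\le C\|y_0-\hat y_0\|$ and the control $\hat u+v$ steers $y_0$ to $\hat y(T)$ at time $T$. If $\beta$ is Lipschitzian on $R$, no smallness is required.*

All three theorems depend on the following inequality.

**THEOREM 4.** *Let $O\subset\Sigma$ be relatively open, let $D\subset O$ be measurable, of positive measure, and let $K\ge0$. There is a constant $C$ with the following property. If $q\in L^\infty(\Sigma)$, $q\ge-K$ on $\Sigma$ and $q\le K$ on $O$, then every weak solution of*

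$$(3.1)\qquad p_t+Ap=0\ \text{ in }Q,\qquad \partial_\nu p+qp=0\ \text{ on }\Sigma,\qquad p(0)\in L^2(\Omega),$$

*satisfies*

$$\|p(T)\|\le C\int_D|p|\,d\sigma\,dt .$$

## 4. CARLEMAN ESTIMATES

In Sections 4–6, $p$ and $q$ are as in Theorem 4, and all constants are independent of them. Replace $p$ by $e^{-kt}p$, with $k$ large depending on $K$. By the trace inequality we may then assume that $a\ge0$ and that, for a fixed $\alpha>0$,

$$(4.1)\qquad \frac d{dt}\|p\|^2+2\alpha\|p\|^2_{H^1(\Omega)}\le0 .$$

The first lemma is the computation of Fursikov and Imanuvilov [8], with a general profile $\Phi$.

**LEMMA 1.** *Let $g(x)$ be a bounded, symmetric, uniformly positive Lipschitzian matrix on an open set $\mathcal U$. Let $\eta\in C^2(\mathcal U)$ have bounded first and second derivatives, with $|\nabla\eta|\ge c$ outside $\mathcal U_0\subset\mathcal U$. There are $\lambda\ge2$ and $C$, depending only on these bounds, such that the following holds. Let $\Phi\in C^3$ and $\theta\in C^2$. Put $\Phi_i=\Phi^{(i)}(\eta)$ and $\phi=\Phi(\eta)-\theta(t)$, and suppose that on $\mathcal U\times J$, with $J$ an interval,*

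$$(4.2)\qquad \Phi_1\ge\lambda,\quad \lambda\Phi_1\le\Phi_2\le\frac{\Phi_1^2}\lambda,\quad|\Phi_3|\le\frac{\Phi_1\Phi_2}\lambda,\quad|\theta'|\le\frac{\Phi_1^2}\lambda,\quad|\theta''|\le\Phi_1^3 .$$

*Then every $v\in H^{2,1}$ with compact support in the interior of $\mathcal U\times J$ satisfies*

$$\int\Phi_2(|\nabla v|^2+\Phi_1^2v^2)e^{2\phi}\le C\int|v_t-\operatorname{div}(g\nabla v)|^2e^{2\phi}+C\int_{\mathcal U_0\times J}\Phi_2(|\nabla v|^2+\Phi_1^2v^2)e^{2\phi}.$$

*Proof.* Put $w=e^\phi v$, $X=g\nabla\eta$, $b=X\cdot\nabla\eta$ and

$$S_1w=-\operatorname{div}(g\nabla w)-\Phi_1^2bw+\theta'w,\qquad S_2w=w_t+2\Phi_1X\cdot\nabla w+2\Phi_2bw .$$

Then

$$S_1w+S_2w=e^\phi(v_t-\operatorname{div}(g\nabla v))+(\Phi_2b-\Phi_1\operatorname{div}X)w.$$

Integration by parts gives

$$\int S_1w\,S_2w=\int\Phi_2\{2(X\cdot\nabla w)^2+b\,g\nabla w\cdot\nabla w+\Phi_1^2b^2w^2\}+\mathrm{Rem},$$

$$|\mathrm{Rem}|\le C\int\big\{\Phi_1|\nabla w|^2+(|\Phi_3|+\Phi_2)|w||\nabla w|+(\Phi_1^3+|\theta'|\Phi_2+|\theta''|)w^2\big\}.$$

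By (4.2), both $|\mathrm{Rem}|$ and $\int(\Phi_2b-\Phi_1\operatorname{div}X)^2w^2$ are at most $C\lambda^{-1}\int\Phi_2(|\nabla w|^2+\Phi_1^2w^2)$. Since $b\ge c$ outside $\mathcal U_0$, the assertion follows for large $\lambda$. $\square$

We apply Lemma 1 twice with the same time weights. Let $J$ have length $\ell\le1$ and midpoint $t_0$, and let $\mu\ge K_0/\ell$. In both applications $\Phi_1\ge\mu$ and $\Phi(\eta)\le B_0\mu$. Set

$$B=16(B_0+1),\qquad\theta(t)=B\mu(t-t_0)^2/\ell^2 .$$

Let $\zeta$ be a cut-off function in $J$, equal to $1$ on the middle half, with $|\zeta'|\le C/\ell$. Put $\psi=\zeta e^{-\theta}$. For large $K_0$,

$$(4.3)\qquad|\theta'|\le\frac{B\mu^2}{K_0},\qquad\theta''\le\frac{2B\mu^3}{K_0^2},\qquad\phi\le-\mu\ \text{ on }\operatorname{supp}\zeta',\qquad\int\psi^2dt\ge c\mu^{-2}.$$

In particular, the conditions on $\theta$ in (4.2) hold.

**LEMMA 2.** *Let $\omega\Subset\Omega$ be a ball. There are $\kappa,\ell_0,C>0$ with the following property. Let $J=[t_1,t_1+\ell]\subset[0,T]$, $\ell\le\ell_0$, $M=\|p(t_1)\|$, and suppose that*

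$$(4.4)\qquad\|p(t_1+\ell)\|>e^{-1/\ell}M .$$

*Then $\|p(t)\|_\omega\ge e^{-C/\ell}M$ on a subinterval of $J$ of length $\kappa\ell$.*

*Proof.* Write $\omega=B(x_1,3d)$ and $\omega_1=B(x_1,d)$. We first show, without assuming (4.4), that

$$(4.5)\qquad\|p(t_1+\ell)\|\le e^{-2/\ell}M+e^{C/\ell}P,\qquad P=\max_J\|p(t)\|_{\omega_1}.$$

By [8, Lemma 1.1] there is $\eta\in C^2(\bar\Omega)$, positive in $\Omega$ and zero on $\Gamma$, with no critical point in $\bar\Omega\setminus B(x_1,d/2)$. For small $\delta>0$ and $w\in H^1(\Omega)$,

$$(4.6)\qquad\|w\|^2\le4\|w\|^2_{\{\eta>\delta\}}+C\delta^2\|\nabla w\|^2 .$$

To see this, take a $C^1$ field $Y$ with $Y\cdot\nabla\eta=1$ near $\Gamma$, and integrate the divergence of $\min(\eta,2\delta-\eta)^+w^2Y$. This gives

$$\|w\|^2_{\{\eta<\delta\}}\le\|w\|^2_{\{\delta<\eta<2\delta\}}+C\delta(\|w\|^2+\|w\|\|\nabla w\|),$$

which implies (4.6).

Define $\Phi(0)=0$ and $\Phi'(r)=\mu(e^{2\lambda r}+1-e^{-\mu r/(2\lambda)})$. The conditions on $\Phi$ in (4.2) hold for $\mu\ge4\lambda^2$. Moreover,

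$$\Phi_2\Phi_1^2e^{2\Phi(\eta)}\ge\frac{\mu^4}{2\lambda}e^{\mu\eta},\qquad\Phi(\eta)\le C\ \text{ where }\mu\eta\le1 .$$

Apply Lemma 1 to $v=\chi(\mu\eta)\zeta p$, where $\chi$ is smooth, $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. The term $av$ is absorbed for large $\mu$. The spatial commutator is supported in $\{\mu\eta\le1\}$ and is bounded by $C\zeta(\mu|\nabla p|+\mu^2|p|)$. The local term is estimated by Caccioppoli's inequality. With $I_0=\int\psi^2\|p\|^2dt$ and $I_1=\int\psi^2\|\nabla p\|^2dt$, we get for $k\ge1$

$$e^k\int\psi^2\|p\|^2_{\{\mu\eta>k\}}dt\le C(I_0+\mu^{-2}I_1)+Ce^{-2\mu}M^2+e^{C\mu}P^2 .$$

Multiplying (4.1) by $\psi^2$ and using (4.3) gives

$$I_1\le C\mu^2K_0^{-1}I_0+Ce^{-2\mu}M^2.$$

Hence (4.6), with $\delta=k/\mu$, yields

$$I_0\le C(e^{-k}+k^2/K_0)I_0+Ck^2e^{-2\mu}M^2+e^{C\mu}P^2 .$$

Choose first $k$ and then $K_0$ so large that the first term is absorbed. Since $I_0\ge c\mu^{-2}\|p(t_1+\ell)\|^2$, we obtain (4.5) by enlarging $K_0$ and taking $\mu=K_0/\ell$.

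Now assume (4.4) and apply (4.5) to the second half of $J$. That half contains a time $t_2$ with $\|p(t_2)\|_{\omega_1}\ge e^{-C_1/\ell}M$. Let

$$W=\chi_1\exp\big(k(2d-|x-x_1|)^+\big),$$

where $k>0$ is a new parameter and $\chi_1$ is a cut-off function in $\omega$ equal to $1$ on $B(x_1,2d)$. Testing the equation with $W^2p$ gives

$$\frac d{dt}\|Wp\|^2\le Ck^2\|Wp\|^2+CM^2.$$

For $\tau\le\ell/2$, the choice $k=d/(C\tau)$ yields

$$\|p(t_2)\|_{\omega_1}\le e^{C/\tau}\|p(t)\|_\omega+Ce^{-c/\tau}M,\qquad t_2-\tau\le t\le t_2 .$$

Take $\tau=\kappa\ell$ with $\kappa\le1/2$ and $c/\kappa\ge C_1+1$. For small $\ell$ the last term is absorbed. $\square$

**LEMMA 3.** *Let $g$ be as in Lemma 1 on $B_1^+$, let $|J|=\ell\le1$, and let $0<d<1$. Suppose that $P\in H^{2,1}_{loc}(B_1^+\times J)$ satisfies $|P_t-\operatorname{div}(g\nabla P)|\le C_0(|P|+|\nabla P|)$, and that for $t\in J$*

$$\|P(t)\|_{B_1^+}\le M_1,\qquad\|P(t)\|_{B_1^+\cap\{x_n<d\}}\le M_2 .$$

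*Then, with $C$ depending only on $n$, $C_0$ and the bounds for $g$,*

$$\inf_J\|P(t)\|_{B^+_{1/8}}\le e^{-\mu}M_1+d^{-2}e^{C\mu}M_2\qquad\text{for all }\mu\ge C/\ell .$$

*Proof.* Use Lemma 1 with $\mathcal U_0=\emptyset$, $\eta=2-|x+e_n/4|$ and $\Phi(r)=\mu(e^{\lambda r}-e^{3\lambda/2})$. Then $\Phi(\eta)\ge4\mu$ on $B^+_{1/8}$, and $\Phi(\eta)\le0$ on $B_1^+\setminus B_{1/2}$.

Take $v=\chi_1(x)\chi_2(x_n/d)\zeta P$. Here $\chi_1$ is a cut-off function in $B_{3/4}$ equal to $1$ on $B_{1/2}$, while $\chi_2=0$ below $1/4$ and $\chi_2=1$ above $1/2$. The lower order terms in $v$ are absorbed for large $\mu$.

We have $e^\phi\le1$ on the supports of $\nabla\chi_1$ and $\zeta'$, and $e^\phi\le e^{C\mu}$ everywhere. By Caccioppoli's inequality the cut-off terms therefore contribute at most $C\mu M_1^2+d^{-4}e^{C\mu}M_2^2$. By (4.3) the left side is at least

$$c\mu e^{8\mu}\inf_J\|P(t)\|^2_{B^+_{1/8}\cap\{x_n>d/2\}}.$$

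The norm of $P(t)$ on the rest of $B^+_{1/8}$ is at most $M_2$. $\square$

## 5. THE FREQUENCY FUNCTION AT THE BOUNDARY

### Removal of the Robin coefficient

Let $h$ solve

$$h_t+A_0h=0,\qquad\partial_\nu h=-q1_O,\qquad h(0)=0.$$

By (2.2), $\|h(t)\|_{W^{1,4n}}\le C$. The solution $p$ is bounded away from $t=0$, so by (2.2) it also belongs there to $L^\infty(W^{1,4n})$. No quantitative form of this last fact is used.

The function $w=e^{-h}p$ satisfies $c|p|\le|w|\le C|p|$ and

$$(5.1)\qquad w_t+A_0w=2\sum a_{ij}h_{x_i}w_{x_j}+\Big(\sum a_{ij}h_{x_i}h_{x_j}-a\Big)w,\qquad\partial_\nu w=0\ \text{ on }O .$$

The right side is square integrable away from $t=0$. Hence $w$ is locally in $H^{2,1}$ up to $O$.

Fix a density point $(x_*,t_*)\in O$ of $D$. By [3, Proposition 3.2], there are $W^{2,\infty}$ coordinates near $x_*$ in which $x_*=0$, $\Omega=\{x_n>0\}$, and the principal matrix $g$ is Lipschitzian with $g_{in}=0$ on $\{x_n=0\}$ for $i<n$. In these coordinates $p$ satisfies the differential inequality of Lemma 3.

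Choose a small $R\le1$ and an open interval $I\Subset(0,T)$ containing $t_*$ such that $B'_{2R}\times I\Subset O$. Extend $w$ evenly in $x_n$. Extend $g_{in}=g_{ni}$, $i<n$, oddly, and the other entries evenly. Then $g$ is Lipschitzian in $B_{2R}$, and

$$(5.2)\qquad|w_t-\operatorname{div}(g\nabla w)|\le W|\nabla w|+W^2|w|,\qquad W\ge1,\quad\sup_t\|W(t)\|_{L^{4n}(B_{2R})}\le C .$$

Let $J=[t_1,t_1+\ell]\subset I$ and $M=\|p(t_1)\|$. By (4.1) and Sobolev's inequality,

$$(5.3)\qquad\sup_J\|w\|^2_{B_R}+\int_J\|w\|^2_{H^1(B_R)}\,dt\le CM^2 .$$

Put $U=\chi w$, where $\chi$ is a cut-off function in $B_R$ equal to $1$ on $B_{R/2}$.

### Definition of the frequency

Let $z=(x_0,s)$ with $x_0\in B'_{R/8}$. For a small *lag* $t=e^{-\tau}$ with $[s-t,s]\subset J$, put

$$x=x_0+\sqrt t\,g(x_0)^{1/2}\xi,\qquad v(\xi,\tau)=e^{-|\xi|^2/8}U(x,s-t),$$

$$\gamma=g(x_0)^{-1/2}g(x)g(x_0)^{-1/2},\qquad Y=(\gamma-\mathrm{Id})\xi,$$

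$$V=1+\frac{|\xi|^2-Y\cdot\xi}{16},\qquad\mathcal H=-\operatorname{div}(\gamma\nabla)+V .$$

With norms in $L^2(R^n,d\xi)$, define

$$H(z,t)=\|v\|^2,\qquad N(z,t)=\frac{(\mathcal Hv,v)}{H},\qquad Z=\frac{\|(\mathcal H-N)v\|}{\sqrt H},$$

the last two where $H>0$.

On the support of $v$ we have $\sqrt t|\xi|\le CR$ and

$$(5.4)\qquad|\nabla\gamma|\le C\sqrt t,\qquad|\gamma-\mathrm{Id}|+|\gamma_\tau|+|\nabla Y|\le C\sqrt t\,|\xi| .$$

We fix $R$ so small that, for small $t$, $\mathcal H$ is a small perturbation of $-\Delta+1+|\xi|^2/16$ on this support. Then $N\ge1$, and the standard estimates for the harmonic oscillator give

$$(5.5)\qquad\|\nabla v\|+\||\xi|v\|\le C\sqrt{NH},\qquad\|\nabla^2v\|+\||\xi|\nabla v\|+\||\xi|^2v\|\le C(Z+N)\sqrt H .$$

**LEMMA 4.** *There are $\rho\in(0,R/8)$ and $c_1,\ell_0,C>0$ with the following property. If $\ell\le\ell_0$ and (4.4) holds, then $J$ contains an interval $J'$ of length $\ell_1=c_1\ell$ such that, for $z\in B'_\rho\times J'$ and $0<t'\le t\le\ell_1/2$,*

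$$(5.6)\qquad N(z,t')\le2N(z,t),\qquad N(z,t)\le1/\ell_1,\qquad H(z,t)\ge M^2e^{-1/t},$$

$$(5.7)\qquad\Big|\log\frac{H(z,t)}{H(z,t')}-2\int_{t'}^tN(z,r)\frac{dr}r\Big|\le\int_{t'}^tN(z,r)\frac{dr}r+C\Big(1+\log\frac t{t'}\Big).$$

*Proof. Step 1: the equation for $v$.* Direct calculation gives

$$v_\tau+\mathcal Hv=(1+n/4)v+\tfrac12Y\cdot\nabla v+G,$$

$$G=\tfrac14(\operatorname{div}Y)v+te^{-|\xi|^2/8}\big(U_s-\operatorname{div}_x(g\nabla_xU)\big),$$

where $U_s$ is the time derivative of $U$. Put $\tilde W=\sqrt t\,W1_{B_R}$. By (5.2) and (5.4),

$$|G|\le C\tilde W(|\nabla v|+|\xi||v|)+\tilde W^2|v|+G_0 .$$

Here $G_0$ contains the derivatives of $\chi$ and is supported where $|x-x_0|\ge R/4$. Hence, for some $c_0\in(0,1)$,

$$\|G_0\|^2\le Ct^2e^{-2c_0/t}\|w(s-t)\|^2_{H^1(B_R)} .$$

Put $\mathcal E=\|G_0\|/\sqrt H$. By (5.3), on any interval of lags $t\le\ell_1$ on which $H\ge M^2e^{-2c_0/t}$,

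$$(5.8)\qquad\int\mathcal E^2d\tau\le C\ell_1 .$$

Since $\|\tilde W\|_{L^{4n}(d\xi)}\le Ct^{3/8}$, the Gagliardo–Nirenberg inequality gives

$$\|\tilde WF\|\le Ct^{3/8}\|F\|^{3/4}\|\nabla F\|^{1/4},\qquad\|\tilde W^2F\|\le Ct^{3/4}\|F\|^{1/2}\|\nabla F\|^{1/2}.$$

Together with (5.5) this yields

$$(5.9)\qquad\frac{\|G\|}{\sqrt H}\le C(tN)^{3/8}(Z+N)^{1/4}+\mathcal E,\qquad\frac{|(G,v)|}H\le CN^{5/8}+\mathcal E .$$

*Step 2: differential inequalities.* Test the equation with $v$. Since $|\operatorname{div}Y|\le C$, we get

$$(5.10)\qquad|(\log H)_\tau+2N|\le N+C+\mathcal E^2 .$$

Next, $N$ is locally absolutely continuous where $H>0$, and

$$HN_\tau=-2HZ^2+(\mathcal H_\tau v,v)+((\mathcal H-N)v,Y\cdot\nabla v)+2((\mathcal H-N)v,G).$$

Integration by parts (Rellich's identity) bounds the third term on the right by

$$C\int(|\nabla Y|+|Y||\nabla\gamma|)|\nabla v|^2+\frac12\int|\operatorname{div}((V-N)Y)|\,v^2 .$$

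By (5.4) and (5.5), the second and third terms are therefore bounded by

$$C\sqrt t\int|\xi|\big(|\nabla v|^2+|\xi|^2v^2+Nv^2\big)\le C\sqrt{tN}\,(Z+N)H .$$

We estimate the last term by (5.9) and absorb the terms containing $Z$ by Young's inequality. The result is

$$(5.11)\qquad(\log N)_\tau\le C\sqrt{tN}+C\mathcal E^2\qquad\text{whenever }tN\le1 .$$

*Step 3: a starting lag.* Below, the constants multiplying $\rho$ or $\rho^2$ do not depend on $\rho$. We take $\rho$ small and then $\ell_0$ small.

Apply Lemma 2 to a ball of $\Omega$ whose image lies in $B^+_\rho$. For small $c_1=c_1(\rho)$ we obtain a subinterval of $J$, of length $2\ell_1$, on which

$$\|w\|^2_{B_\rho}\ge M^2e^{-\rho^2/\ell_1}.$$

Let $J'$ be its second half and let $z\in B'_\rho\times J'$. For $\ell_1/2\le t\le\ell_1$,

$$M^2e^{-C\rho^2/\ell_1}\le H(z,t)\le C\ell_1^{-n/2}M^2 .$$

Thus (5.8) applies on this range. Integrating (5.10), we find $t_2\in[\ell_1/2,\ell_1]$ with

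$$N_2:=N(z,t_2)\le C\rho^2/\ell_1.$$

*Step 4: continuation.* Let $(t_3,t_2]$ be the maximal interval on which $N<3N_2$ and $H>M^2e^{-2c_0/t}$. On it, $tN\le1$ and $\int\sqrt{tN}\,d\tau\le C\rho$. By (5.8) and (5.11),

$$N(z,t')\le2N(z,t)\qquad\text{for }t_3<t'\le t\le t_2.$$

By (5.10),

$$\log\frac{H(z,t_2)}{H(z,t)}\le CN_2\Big(1+\log\frac{t_2}t\Big)\le\frac{C\rho^2}t .$$

Hence $N\le2N_2$ and $H\ge M^2e^{-c_0/t}$ on $(t_3,t_2]$. Continuity forces $t_3=0$. This proves (5.6), and (5.7) follows from (5.8) and (5.10). $\square$

## 6. PROOF OF THEOREM 4

We work in the situation of Lemma 4. The aim is to show that $|p|\ge e^{-C/\ell}M$ on a fixed proportion of a boundary cylinder.

By (5.5) and Chebyshev's inequality there is $L\ge1$ such that, whenever $N(z,t)\le m$, at least half of $H(z,t)$ comes from $|x-x_0|\le L\sqrt{mt}/16$. Therefore

$$(6.1)\qquad t^{n/2}H(z,t)\le C\|U(s-t)\|^2_{B(x_0,L\sqrt{mt}/16)} .$$

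Let $m\ge1$ and $t\le\ell_1/2$. An *$(m,t)$-box* is a closed set $\mathcal B\subset B'_\rho\times J'$ with two properties:

- it is the product of a cube of side $r=L\sqrt{mt}$ and a time interval of length $t$;
- $N(z,t')\le m$ for all $z\in\mathcal B$ and $0<t'\le t$.

Let $x_c$ be the center of the cube and $s_c$ the final time of the box. Put $H_c=H((x_c,s_c),t)$. By (5.7),

$$(6.2)\qquad\Big|\log\frac{H(z,t)}{H(z,t')}\Big|\le Cm\Big(1+\log\frac t{t'}\Big),\qquad z\in\mathcal B,\ t'\le t .$$

From (6.1), (6.2) and the definition of $H$ we obtain, for $s_c-t\le s\le s_c-t/8$,

$$(6.3)\qquad\|U(s)\|^2_{B(x_c,r/16)}\ge e^{-Cm}t^{n/2}H_c,\qquad\|U(s)\|^2_{B(x_c,nr)}\le e^{Cm}t^{n/2}H_c .$$

Note that $U=w$ on $B(x_c,r/2)$.

If $\delta$ is a negative integer power of $4$, an $(m,t)$-box splits into $\Pi=\delta^{-(n+1)/2}$ congruent $(m,\delta t)$-boxes. We call these its *children*.

**LEMMA 5.** *There are $m_0\ge1$ and $\delta$ such that every $(m,t)$-box with $m\ge m_0$ has a child on which $N(z,t')\le m/4$ for all $t'\le\delta t$.*

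*Proof.* Let $\delta\le1/64$. The constants in this proof are independent of $\delta$ and $m$.

Suppose that every child contains a point $z=(x_0,s_0)$ with $N(z,t')>m/4$ for some $t'\le\delta t$. By (5.6), $N(z,\cdot)\ge m/8$ on $[\delta t,t]$ at these points.

If $s_c-3t/4\le s_0\le s_c-t/8$, then (6.1) and (6.3) give $H(z,t/8)\le e^{Cm}H_c$. For $m_0$ large, (5.7) therefore yields

$$(6.4)\qquad H(z,t')\le e^{Cm}\delta^{m/16}H_c,\qquad\delta t\le t'\le3\delta t .$$

Fix $s\in[s_c-3t/4,s_c-t/4]$. Over each spatial subcube there is a child whose time interval lies in $[s+\delta t,s+3\delta t]$. Apply (6.4) to its point $z$, with $t'=s_0-s$. On the part of the layer $0<x_n<\sqrt\delta\,r$ above this subcube we have $|\xi|^2\le Cm$. Summing over the $\delta^{-(n-1)/2}$ subcubes gives

$$\|p(s)\|^2_{B(x_c,r/2)\cap\{0<x_n<\sqrt\delta r\}}\le e^{Cm}\delta^{m/16}t^{n/2}H_c .$$

Rescale $B(x_c,r/2)$ parabolically to $B_1$. The time interval then has length $2/(L^2m)$, the layer has width $2\sqrt\delta$, and the bounds on the coefficients are preserved. Lemma 3 and (6.3) give

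$$e^{-Cm}\le e^{-\mu}+e^{C\mu}\delta^{m/32-1}\qquad\text{for all }\mu\ge Cm .$$

Take $\mu=C'm$, with $C'$ so large that $e^{-\mu}$ is at most half the left side. If $m_0\ge64$, we obtain $1\le e^{C''m}\delta^{m/64}$. This is false for a fixed small $\delta$. $\square$

**LEMMA 6.** *There is $c_2>0$ such that every $(m_0,t)$-box $\mathcal B$ with $t\le c_2$ satisfies*

$$|\{z\in\mathcal B:\ p(z)^2\ge c_2H_c\}|\ge c_2|\mathcal B| .$$

*Proof.* Otherwise there is a sequence of coefficients, solutions and boxes violating the assertion with $c_2=1/k$. Put $L'=L\sqrt{m_0}/2$ and

$$P_k(x,s)=H_c^{-1/2}p(x_c+\sqrt t\,x,\ s_c+ts)\qquad\text{on }B^+_{L'}\times(-1,-1/8).$$

By (6.3), $\|P_k(s)\|_{B^+_{L'}}\le C$ and $\|P_k(s)\|_{B^+_{L'/8}}\ge c$. The rescaled Robin coefficients are $O(K\sqrt t)$ and tend to zero.

By the local energy estimate and the Aubin–Lions lemma, a subsequence converges weakly in $L^2(H^1)$ and strongly in $L^2$, locally up to the flat boundary. Its traces converge locally in $L^2$ by the trace inequality. The limit $P$ is nonzero. It solves a parabolic equation with constant coefficients and has zero conormal derivative.

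The traces of $P_k$ tend to zero in measure, so $P$ also has zero trace. Its extension by zero thus solves the same equation in $B_{L'}\times(-1,-1/8)$. This extension is analytic in $x$, so it vanishes identically, a contradiction. $\square$

**PROPOSITION 2.** *There is $c_*>0$ with the following property. For every closed cube $\Delta\subset B'_\rho$ there are $C,\ell_0>0$ such that, if $J\subset I$, $\ell\le\ell_0$ and (4.4) holds, then*

$$|\{z\in\Delta\times J:\ |p(z)|\ge e^{-C/\ell}M\}|\ge c_*|\Delta|\ell .$$

*The constant $c_*$ is independent of $\Delta$.*

*Proof.* Choose $m=4^km_0\in[1/\ell_1,4/\ell_1]$ with $k\ge1$ an integer. Choose $t$ so that $L\sqrt{mt}$ is the side of $\Delta$. Then $c(\Delta)\ell\le t\le\ell_1/2$. By (5.6), at least half of $\Delta\times J'$ can be tiled by $(m,t)$-boxes.

Subdivide each of these as follows. An $(m',t')$-box with $m'=m_0$ is *terminal*. If $m'>m_0$, replace the box by its children. Then split one child supplied by Lemma 5 into $2^{n-1}$ boxes of type $(m'/4,\delta t')$, by halving its spatial sides. Repeat the procedure.

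For a point chosen uniformly in an initial box, the number of steps spent at each value $m'>m_0$ is geometrically distributed with mean $\Pi$. Almost every point therefore reaches a terminal box. The sum $S$ of the values $m'$ over its steps has mean at most

$$\Pi(m+m/4+\cdots)\le2\Pi m .$$

Thus the terminal boxes with $S\le4\Pi m$ fill at least half of the initial box.

Apply (6.2) at each step, at the point $(x_c,s_c)$ of such a terminal box. Together with (5.6) this gives

$$H_c\ge e^{-CS}e^{-1/t}M^2\ge e^{-C(\Delta)/\ell}M^2 .$$

Lemma 6 now proves the assertion with $c_*=c_1c_2/4$. $\square$

We can now finish the proof of Theorem 4. The set $D\cap(B'_\rho\times I)$ has positive measure. Write $D_t$ for its section at time $t$. By the Lebesgue density theorem there is a cube $\Delta\subset B'_\rho$ for which

$$E=\{t\in I:\ |\Delta\setminus D_t|\le c_*|\Delta|/4\}$$

has positive measure.

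If $|J\setminus E|\le c_*\ell/4$, then $|(\Delta\times J)\setminus D|\le c_*|\Delta|\ell/2$. For such $J\subset I$ with $\ell\le\ell_0$, we have

$$(6.5)\qquad\|p(t_1+\ell)\|\le e^{-1/\ell}\|p(t_1)\|+e^{C_*/\ell}\int_{D\cap(\Gamma\times J)}|p|\,d\sigma\,dt .$$

Indeed, this is immediate if (4.4) fails, and it follows from Proposition 2 and (4.1) if (4.4) holds.

Let $\bar t\in I$ be a density point of $E$. Put

$$\vartheta=\frac{C_*}{C_*+1},\qquad s_k=\bar t+d\,\vartheta^k,\qquad l_k=s_k-s_{k+1}.$$

For small $d>0$, (6.5) applies to all the intervals $[s_{k+1},s_k]$, $k\ge0$. Since $(C_*+1)/l_k=C_*/l_{k+1}$,

$$e^{-C_*/l_k}\|p(s_k)\|-e^{-C_*/l_{k+1}}\|p(s_{k+1})\|\le\int_{D\cap(\Gamma\times[s_{k+1},s_k])}|p|\,d\sigma\,dt .$$

Summation and (4.1) give

$$\|p(T)\|\le\|p(s_0)\|\le e^{C_*/l_0}\int_D|p|\,d\sigma\,dt.$$

None of the choices depends on $p$ or $q$. $\square$

## 7. PROOF OF THEOREM 3

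The state $\hat y$ is continuous for $t>0$. After shrinking $D$, we may therefore assume that $D\subset O$, where $O$ is open and relatively compact in $\{(x,t)\in\Sigma:\hat y\in R_\beta\}$. By Proposition 1 and (c), there are $d,K>0$ such that, for small $\varepsilon$,

$$(\beta^\varepsilon)'(\hat y_\varepsilon(x,t)+b)\le K\qquad\text{for }(x,t)\in O,\ |b|\le d .$$

Let $\mathcal Z=\{\zeta\in L^2(\Sigma):|\zeta|\le d\text{ a.e. on }O\}$. For $\zeta\in\mathcal Z$ put

$$q_\zeta=\int_0^1(\beta^\varepsilon)'(\hat y_\varepsilon+\theta\zeta)\,d\theta .$$

Then $0\le q_\zeta\le1/\varepsilon$ on $\Sigma$, and $q_\zeta\le K$ on $O$. Consider

$$(7.1)\qquad z_t+Az=0,\qquad\partial_\nu z+q_\zeta z=1_Dv,\qquad z(0)=z_0:=y_0-\hat y_0 .$$

Every solution $p$ of the backward adjoint problem satisfies

$$(z(T),p(T))=(z_0,p(0))+\int_Dvp\,d\sigma\,dt.$$

Theorem 4, with time reversed, gives $\|p(0)\|\le C\|p\|_{L^1(D)}$, with $C$ independent of $\varepsilon$ and $\zeta$. Apply the Hahn–Banach theorem to the functional $p|_D\mapsto-(z_0,p(0))$. We obtain $v\in L^\infty(D)$ such that

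$$(7.2)\qquad\|v\|_\infty\le C\|z_0\|,\qquad z(T)=0 .$$

Let $\Lambda(\zeta)$ be the set of traces on $\Sigma$ of all solutions of (7.1), (7.2). It is nonempty and convex. By comparison and (2.2), these traces satisfy $|z|\le C'\|z_0\|$ on $O$, with $C'$ independent of $\varepsilon$ and $\zeta$. Hence $\Lambda(\mathcal Z)\subset\mathcal Z$ if $\|z_0\|\le r:=d/C'$.

For fixed $\varepsilon$, the solutions are bounded in $L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$. So the range of $\Lambda$ is precompact in $L^2(\Sigma)$. Its graph is closed, because $\zeta_k\to\zeta$ in $L^2(\Sigma)$ implies that $q_{\zeta_k}\to q_\zeta$ boundedly and in measure.

The Kakutani–Fan theorem gives a fixed point. For the corresponding pair $(z,v_\varepsilon)$, the function $\hat y_\varepsilon+z$ is the approximate state with data $y_0$ and $\hat u+1_Dv_\varepsilon$. It equals $\hat y_\varepsilon(T)$ at time $T$. By (7.2), a subsequence of $v_\varepsilon$ converges weak-star, and Proposition 1 allows us to pass to the limit.

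If $\beta$ is Lipschitzian on $R$, take for $K$ its Lipschitz constant and put $\mathcal Z=L^2(\Sigma)$. No smallness is then needed. $\square$

## 8. PROOF OF THEOREMS 1 AND 2

*Proof of Theorem 1.* We use the classical time shift (see [14]). If the conclusion fails, there are $t_1,d>0$ such that

$$D=\{(x,t)\in\Gamma\times(t_1,T):\ y^*\in R_\beta,\ u_a+d\le u^*\le u_b-d\}$$

has positive measure. Apply Theorem 3 on $(t_1,T)$ with $\hat y=y^*$.

We have $y^*(t_1-\delta)\to y^*(t_1)$ in $L^2(\Omega)$ as $\delta\to0$. For small $\delta>0$ there is therefore $v$, vanishing outside $D$ and with $|v|\le d$, such that $u^*+v$ steers $y^*(t_1-\delta)$ at time $t_1$ to $y^*(T)$ at time $T$. Define

$$u(t)=\begin{cases}u^*(t),&0<t<t_1-\delta,\\(u^*+v)(t+\delta),&t_1-\delta<t<T-\delta .\end{cases}$$

The equation and the bounds are independent of time. Hence $u$ is admissible and reaches $y^*(T)\in\mathcal K$ at time $T-\delta$. This contradicts optimality. $\square$

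*Proof of Theorem 2.* By comparison, all admissible states are uniformly bounded. We may thus modify $\beta$ outside their range so that it becomes Lipschitzian on $R$. Apply [2, Theorem 1], taking as control cost the indicator function of $[u_a,u_b]$. It provides a solution of

$$p_t-Ap=0,\qquad\partial_\nu p+\beta'(y^*)p=0,\qquad-p(T)\in\partial\varphi(y^*(T)),$$

which vanishes a.e. on $\{(x,t)\in\Sigma:u_a<u^*<u_b\}$. Suppose that this set has positive measure. Theorem 4, with time reversed, then gives $p(t_1)=0$ for some $t_1\in(0,T)$.

By (2.2), $y^*\in L^\infty(t_1,T;W^{1,4n}(\Omega))$. Also $y^*_t\in L^2(0,T;H^{-1}(\Omega))$. By interpolation, $q=\beta'(y^*)$ is Hölder continuous on $\Gamma\times[t_1,T]$. Extend it to a Hölder continuous function with compact support in $\Gamma\times(0,T+1)$, and solve

$$h_t-A_0h=0,\qquad\partial_\nu h=-q,\qquad h(T+1)=0 .$$

The Schauder estimates for the conormal problem [9] show that $h$ and $\nabla h$ are bounded. As in (5.1), $w=e^{-h}p$ satisfies the homogeneous Neumann condition and

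$$\|w_t-A_0w\|\le C\|w\|_{H^1(\Omega)}\qquad\text{a.e. in }(t_1,T).$$

By the backward uniqueness theorem of Lions and Malgrange [10], $w(t_1)=0$ implies $w=0$ on $[t_1,T)$. Hence $p(T)=0$ by continuity. Thus $0\in\partial\varphi(y^*(T))$, and $y^*(T)$ minimizes $\varphi$. $\square$
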